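# Anti-Coordination Games Meet Random Thresholds: A Sharp Convergence Dichotomy on Bounded-Degree Networks of Large Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

Synchronous best-response dynamics of a networked anti-coordination game converges in $O(m)$ steps, where $m$ is the number of edges. This holds whether an agent counts its own previous action (*self essential*) or not (*self non-essential*). Simulations with uniformly random thresholds converge far faster. We study this gap when the normalized thresholds are independent and uniform on an interval of length $\sigma$ centered at $1/2$, and the network and initial profile are fixed beforehand. The simulations correspond to $\sigma=1$.

For the self non-essential mode with $\sigma\ge1$, we prove convergence in $O(\log n)$ steps with high probability, from any such profile, on every $n$-vertex graph of bounded degree whose girth exceeds a constant depending on the degree. The same bound holds in probability on random regular and Erdős–Rényi graphs of constant average degree. We then show that the conditions on the noise, the mode and the girth are each necessary. If any one is dropped, there are bounded-degree networks and initial profiles that need $\Omega(n/\log n)$ steps with high probability. In particular, the two modes can have exponentially different convergence times on the same network.

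## 1 Introduction

Anti-coordination games describe agents who gain by acting differently from their neighbors, such as drivers choosing routes or firms choosing products. With two actions, best responses follow a threshold rule: an agent plays $1$ when enough of the agents it observes played $0$ at the previous step. In the *self non-essential* (**SN**) mode, an agent observes only its neighbors. In the *self essential* (**SE**) mode, it also observes itself.

Qiu et al. [1] proved that the synchronous dynamics reaches a Nash equilibrium or a 2-cycle in $O(m)$ steps in both modes. They also ran simulations with uniformly random thresholds. On networks with up to about 200,000 edges, convergence took fewer than 20 steps on average, and SE was slower than SN. They posed the gap between theory and observation as an open problem.

A better bound for arbitrary thresholds cannot close this gap, since even a path can need linear time. We therefore ask two questions. (i) Do random thresholds force fast convergence? (ii) Does the answer depend on the mode?

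The difficulty is that thresholds are drawn only once, while agents may change their actions repeatedly. What an agent sees depends on its own earlier actions, and hence on its own threshold. We show that this feedback is harmless on tree-like networks in the SN mode. In the SE mode, a network can use it to *cancel* the randomness.

**Main Contributions**

All results concern synchronous updates and initial profiles chosen independently of the thresholds. The noise level $\sigma$ is defined in Section 3, and $\sigma=1$ is the distribution used in the convergence experiments of [1].

- **Logarithmic convergence.** In the SN mode with $\sigma\ge1$, the dynamics converges in $O(\log n)$ steps with high probability on all graphs of maximum degree $\Delta$ and girth at least a constant $g(\Delta)$. The bound also holds in probability on random regular graphs of fixed degree and on $G(n,c/n)$ (Theorem 4.6). The constants depend on the degree.
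- **A sharp transition.** For every $\sigma<1$, some bounded-degree graphs of arbitrarily large girth need $\Omega(n/\log n)$ steps from a suitable profile. For $\sigma\ge1$, the same happens if short odd cycles are allowed (Theorem 5.4).
- **An exponential gap between the modes.** In the SE mode, the $\Omega(n/\log n)$ bound holds at arbitrarily large girth for *every* fixed $\sigma$. For $\sigma\ge1$, the SN dynamics on the same graphs, from the same profiles, takes $O(\log n)$ steps (Corollary 5.5).

| Setting | $\sigma<1$ | $\sigma\ge1$ |
|---|---|---|
| SN, girth at least $g(\Delta)$ | $\Omega(n/\log n)$ | $\Theta(\log n)$ |
| SN, no girth condition | $\Omega(n/\log n)$ | $\Omega(n/\log n)$ |
| SE, girth at least $g(\Delta)$ | $\Omega(n/\log n)$ | $\Omega(n/\log n)$ |

**Table 1: Overview of the results.** Entries hold with high probability for the worst graph and initial profile, when the degree bound $\Delta$ is a sufficiently large constant depending on $\sigma$. By [1], every entry is $O(n)$.

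## 2 Related Work

**Worst-case convergence.** Symmetric threshold networks have period at most two and admit a decreasing energy [2, 3]. Bounds for anti-coordination games appear in [1], and a linear bound for threshold dynamics on trees in [4]. Frischknecht, Keller and Wattenhofer [5] give a nearly quadratic lower bound for synchronous majority. Papp and Wattenhofer [6] show that a random initial state does not prevent quadratic time under adversarial sequential updates.

**Random thresholds.** Kempe, Kleinberg and Tardos [7] show that, when activation is irreversible, a uniform threshold is equivalent to following one random neighbor. Dhar, Shukla and Sethna [8] solve monotonically driven dynamics with random fields on trees. Como, Rossi and Fagnani [9] allow changes in both directions on *directed* random networks, and note that their method does not extend to undirected ones. Fixing the instance before drawing the noise follows smoothed analysis [10].

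**Trees and random graphs.** Kanoria and Montanari [11] develop a dynamic cavity method for majority on regular trees. Benjamini, Zakharov and Zhukovskii [12] study its stabilization time on finite trees. Results for homogeneous rules on random graphs with random initial states include [13, 14].

**Sources of the methods.** Equation (2) below is an analogue of the random-neighbor description in [7]. Counting trees of well-separated events follows Beck [15]. The front moving along a chain of expanders is modeled on spatially coupled codes [16]. The new ingredients are the uniqueness argument of Lemmas 4.2 and 4.3 and the cancellation of noise in Section 5. To our knowledge, neither the logarithmic bound nor a separation of the two modes by convergence time was known.

## 3 Preliminaries and Problem Definition

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and degrees $d(v)$. The *inputs* of $v$ are $I(v)=N(v)$ in the SN mode and $I(v)=N(v)\cup\{v\}$ in the SE mode. Put $D(v)=|I(v)|$. The ball of radius $r$ about $v$ is $B(v,r)$.

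**Update rules.** A configuration is a map $C:V\to\{0,1\}$. Given integer thresholds $\tau(v)$, we set $C_{t+1}(v)=1$ if and only if at least $\tau(v)$ inputs of $v$ have state $0$ in $C_t$.

> **Definition 3.1 (Noise level).** At noise level $\sigma>0$, the numbers $\theta(v)$ are independent and uniform on $[\frac{1-\sigma}2,\frac{1+\sigma}2]$, and $\tau(v)=\lceil\theta(v)D(v)\rceil$.

For $\sigma=1$, the threshold is uniform on $\{1,\dots,D(v)\}$. Small $\sigma$ gives a perturbed minority rule. For $\sigma>1$, an agent has a constant rule with probability $1-1/\sigma$.

> **Definition 3.2 (Convergence time).** Fix $G$ and $C_0$, and then draw the thresholds. The convergence time $T$ is the least $t$ with $C_{t+2}=C_t$.

**A monotone form.** Put $y_t=C_t$ for even $t$ and $y_t=1-C_t$ for odd $t$. Call $v$ *up* at time $t$ if $y_t(v)=1$, and *down* otherwise. Say that $v$ *switches* at time $t$ if $y_t(v)\ne y_{t-2}(v)$. Substitution gives the following.

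> **Observation 3.3.** Let $(h_t,\theta_t)=(\tau,\theta)$ for even $t$ and $(h_t,\theta_t)=(D+1-\tau,\,1-\theta)$ for odd $t$. Then
> $$y_t(v)=1\iff\sum_{u\in I(v)}y_{t-1}(u)\ge h_t(v).\tag{1}$$
> Almost surely, if $D(v)\ge1$, this says that at least a fraction $\theta_t(v)$ of the inputs were up.

We also need a local form of the energy bound of [1, 3]. Its proof is in the Appendix.

> **Lemma 3.4.** Let $S\subseteq V$ and $t_0\ge1$. Suppose that no neighbor of $S$ outside $S$ switches after time $t_0$. Then no vertex of $S$ switches after time $t_0+O\big(\sum_{v\in S}(d(v)+1)\big)$.

## 4 Fast Convergence for the Self Non-Essential Mode

In this section the mode is SN and $\sigma\ge1$. Thus $\tau(v)$ takes each value with probability at most $1/d(v)$. For integers $k,L\ge2$ to be chosen later, put
$$t_0=k+1,\qquad r=2k+1,\qquad \rho=r+k+1,\qquad R=r+(L+1)(k+1).$$
A vertex is *late* if it switches after time $t_0$. A vertex $w$ is *tame* if $B(w,R)$ induces a tree. We show that the late vertices form components of logarithmic size, and then apply Lemma 3.4.

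### 4.1 Chains

**Frames.** Let $w$ be tame. Root $B(w,r)$ at $w$, and order children by a fixed order on $V$. A *frame* at $w$ is a choice of $z\in\{y,1-y\}$ and a parity $\pi$. The *own times* of $v$ are the times $t\equiv\pi+\operatorname{depth}(v)\pmod2$.

The process $1-y$ obeys (1) with thresholds $d+1-h_t$. So at its own times, $v$ reads its neighbors at their own times and uses a single threshold $h(v)$. This threshold is $\tau(v)$ or $d(v)+1-\tau(v)$, as determined by the frame and the depth.

For $v$ of depth at most $k$, let $z^*(v)$ be its state at its own time in $\{t_0-1,t_0\}$. Set $U(v)=1$ at depth $k$. At smaller depths, define $U(v)\in\{0,1\}$ by
$$U(v)=1\iff z^*(v)=1\ \text{ or }\sum_{c\text{ child of }v}U(c)\ge h(v).$$

**Chains.** A *chain* from $w$ consists of a frame, a downward path $w=v_0,\dots,v_k$, and an index $j\in\{0,\dots,k\}$. If $j<k$, we require $t_0+1$ to be an own time of $v_j$. For $i<k$, put
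$$(a_i,b_i)=\begin{cases}(U,\ z^*)&i<j,\\ (z_{t_0+j-i},\ z_{t_0+j-i-2})&i\ge j.\end{cases}$$
The chain *occurs* if, for every $i<k$,
$$h(v_i)=1+\sum_{c<v_{i+1}}a_i(c)+\sum_{c>v_{i+1}}b_i(c),\tag{2}$$
where $c$ ranges over the children of $v_i$. These equations involve only depths up to $k$ and times in $[0,t_0]$. They therefore depend only on the thresholds in $B(w,r)$.

> **Lemma 4.1.** Every late tame vertex is the start of a chain that occurs.

*Proof.* Choose the frame in which the first switch of $w$ after $t_0$ is a change from $0$ to $1$ at an own time. Then $z^*(w)=0$. Say that a vertex with $z^*=0$ *rises* at its first own time after $t_0$ with $z=1$.

We claim that $U(v)=1$ if $v$ rises at a time $s$ and its parent, if any, has $z_{s-1}=0$. This is trivial at depth $k$. At a smaller depth, at least $h(v)$ children have $z_{s-1}=1$. Each of them either has $z^*=1$ or rose while $v$ was still $0$. By induction each has $U=1$, which proves the claim. In particular, $U(w)=1$.

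We now descend from $w$ using the following step. Suppose that $0/1$ functions $a,b$ on the children of $v$ satisfy $\sum b(c)<h(v)\le\sum a(c)$. Replace $b$ by $a$ one child at a time, in order. The first child at which the sum reaches $h(v)$ has $a=1$ and $b=0$. Taking it as the next vertex gives an equation of the form (2).

In the first stage, the current vertex $v$ has $U(v)=1$ and $z^*(v)=0$, and its parent, if any, has $z^*=0$. Hence $\sum U(c)\ge h(v)$. If $\sum z^*(c)<h(v)$, apply the step to $(U,z^*)$ and remain in the first stage. Otherwise $t_0$ is not an own time of $v$, since that would give $z^*(v)=1$. So $z_{t_0+1}(v)=1$ and $z_{t_0-1}(v)=0$. Let $j$ be the depth of $v$, and enter the second stage with $s=t_0+1$.

In the second stage, $z_s(v)=1$ and $z_{s-2}(v)=0$, and the parent, if any, has $z_{s-1}=0$. By (1),
$$\sum z_{s-3}(c)<h(v)\le\sum z_{s-1}(c).$$
The step gives a child with the same properties for $s-1$. Since $t_0=k+1$, we have $s\ge3$ at every depth below $k$. If the second stage never starts, put $j=k$. ∎

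The right side of (2) depends on the thresholds along the chain, so the equations are not independent. The next lemma is our substitute for independence. It rests on the fact that one neighbor cannot outweigh a unit increase in a threshold.

> **Lemma 4.2.** Let $v$ be an interior vertex of a chain from $w$, and let $u$ be a neighbor of $v$ on the chain. Suppose that two threshold assignments differ at $v$, and that their other differences in $B(w,r)$ lie in the component of $B(w,r)-v$ containing $u$. Then they do not both satisfy (2) at $v$.

*Proof.* Use primes for the assignment with the larger value of $h(v)$. Let $Q$ be the ball with the component of $u$ removed. We show by induction on $t$ that $z'_t(x)\le z_t(x)$ for all $x\in Q$ and all own times $t\le r-\operatorname{depth}(x)$.

The initial states agree. If $t\ge1$ and $x\ne v$, then all neighbors of $x$ are in $Q$ and its threshold is unchanged, so (1) gives the inequality. If $x=v$, the only neighbor outside $Q$ is $u$. The primed input sum therefore exceeds the unprimed one by at most $1$. Since $h'(v)\ge h(v)+1$, the inequality holds again.

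The children appearing in (2), together with their subtrees, lie in $Q-v$. It follows that $U'\le U$ on these subtrees. Thus the right side of (2) does not increase, while the left side does. ∎

### 4.2 Witnesses

**Pieces.** Two chains *touch* if they share a vertex or are joined by an edge. A *piece* is a sequence of $L$ chains in which consecutive chains touch and no others do. A piece and its $r$-neighborhood lie within distance $R$ of the start of its first chain, and hence inside a tree.

The vertices of a piece thus induce a tree. It has at least $kL/2$ vertices, because alternate chains are disjoint. Its leaves are among the at most $2L$ chain ends, so at most $2L$ of its vertices have degree three or more.

**Witnesses.** A *witness of order $J$* is a tree $F\subseteq G$, with marked chains, built from one vertex in $J$ rounds. Each round adds a piece whose distance from the current tree lies in $(r,\rho]$, together with a shortest path joining the two. A round adds at most $M=L(k+1)+\rho$ vertices. The witness *occurs* if all its chains do.

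A vertex of $F$ is *plain* if it lies in a piece, is not an end of any chain, and has degree two in $F$. The numbers $n_1$ of plain vertices and $n_0$ of other vertices satisfy
$$n_1\ge J(kL/2-4L-2),\qquad n_0\le J(4L+\rho+1).\tag{3}$$

> **Lemma 4.3.** Given $G$ and $C_0$, a witness occurs with probability at most $\prod_{v\text{ plain}}1/d(v)$.

*Proof.* Condition on the thresholds of all vertices of $G$ other than the plain ones. It suffices to show that at most one assignment to the plain vertices makes the witness occur.

Suppose that there are two. Choose a piece in which they differ, and let $S$ be the set of differences in that piece. Let $v\in S$ be a leaf of the smallest subtree of the piece containing $S$, or the only vertex of that subtree. Then $S-v$ lies in one branch at $v$, reached through a neighbor $u$ in the piece.

Since $v$ is plain, it is an interior vertex of some chain, and $u$ is next to it on that chain. Let $w$ be the start of this chain. The other pieces are at distance greater than $r$, so they miss $B(w,r)$. This contradicts Lemma 4.2. ∎

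> **Lemma 4.4.** Suppose that no witness of order $J$ occurs. Then every connected set $Z$ of late tame vertices lies within distance $R+k$ of a connected set of at most $JM$ vertices.

*Proof.* By Lemma 4.1, choose an occurring chain from each vertex of $Z$. These chains form a connected family under touching. Start with $F$ equal to one vertex of $Z$.

Suppose that some chosen chain is at distance greater than $R$ from $F$. Take a shortest touching sequence $P_0,\dots,P_s$ from a chain within distance $r$ of $F$ to such a chain. Since $\operatorname{dist}(P_i,F)\le r+i(k+1)$, we have $s>L$. By minimality, $P_1,\dots,P_L$ is a piece, and its distance from $F$ lies in $(r,\rho]$. Add it to $F$.

This process stops after fewer than $J$ rounds. At that point every chosen chain is within distance $R$ of $F$. ∎

> **Lemma 4.5.** For every $\Delta\ge2$ there are $k,L$ such that, on any graph of maximum degree at most $\Delta$, some witness of order $J$ occurs with probability at most $ne^{-J}$. For every $c>0$, suitable $k,L$ give the same bound on $G(n,c/n)$ when $J=O(\log n)$ and $n$ is large.

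*Proof.* We first count *shapes*, meaning isomorphism types of witnesses with their marked chains. Two touching paths in a tree share a subpath or are joined by one edge. So a chain has at most $2(k+1)^4$ positions relative to its predecessor, and at most $4(k+1)$ choices of frame and index. A piece therefore has at most $b^L$ shapes, where $b=8(k+1)^5$.

The rounds attach to one another as a rooted tree, for which there are at most $4^J$ choices. For each round we also specify the two ends and the length of its joining path. Hence there are at most $(4M^3b^L)^J$ shapes.

Fix a shape, and sum the bound of Lemma 4.3 over its embeddings, placing vertices outward from the initial vertex. A plain vertex placed at $v$ has one child, with at most $d(v)-1$ possible images. It contributes at most $(d(v)-1)/d(v)\le\lambda:=1-1/\Delta$. Each of the other $n_0-1$ edges contributes at most $\Lambda:=\Delta$. The sum is thus at most
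$$n\Lambda^{n_0}\lambda^{n_1}.\tag{4}$$

In $G(n,c/n)$, a given embedding is present with probability $(c/n)^{n_0+n_1-1}$. A plain vertex then has degree at least $2+X_v$, where $X_v$ counts its edges leaving the embedded vertex set. The $X_v$ are independent of each other and of the embedded edges. They are asymptotically Poisson with mean $c$, so
$$c\,\mathbb E\frac1{2+X_v}\longrightarrow c\int_0^1xe^{c(x-1)}\,dx=1-\frac{1-e^{-c}}c<1.$$
Thus (4) holds in expectation, with $\Lambda=\max(1,c)$ and some $\lambda=\lambda(c)<1$.

By (3), in both cases the probability is at most
$$n\Big[4M^3\Lambda^{\rho+1}\lambda^{-2}\big(b\Lambda^4\lambda^{k/2-4}\big)^L\Big]^J.$$
Choose $k$ so that $b\Lambda^4\lambda^{k/2-4}\le1/2$. Then choose $L$ so that the bracket is at most $1/e$. This is possible because $M$ is linear in $L$ and $\rho$ does not depend on $L$. ∎

### 4.3 The convergence bound

> **Theorem 4.6.** Consider the synchronous SN dynamics at noise level $\sigma\ge1$.
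>
> (i) For every $\Delta$ there are $g$ and $A$ with the following property. For every graph of maximum degree at most $\Delta$ and girth at least $g$, every $C_0$, and every $s\ge1$,
> $$\Pr[T>A(\ln n+s)]\le e^{-s}.$$
>
> (ii) Let $G$ be a random $\Delta$-regular graph or $G(n,c/n)$, with $\Delta$ or $c$ fixed. Let $C_0$ depend arbitrarily on $G$. For every $\varepsilon>0$ there is $A$ such that $\Pr[T>A\ln n]\le\varepsilon$ for all large $n$.

*Proof.* For (i), assume $\Delta\ge2$ and take $g=2R+2$, so that all vertices are tame. Put $J=\lceil\ln n+s\rceil$. By Lemmas 4.4 and 4.5, with probability at least $1-e^{-s}$ every component of late vertices has size at most $JM\Delta^{R+k+1}$. The outside neighbors of such a component are not late. Lemma 3.4 gives $T=O(J)$.

Part (ii) also requires handling a few short cycles and, in $G(n,c/n)$, unbounded degrees. This is done in the Appendix. ∎

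**Remark.** The order $\log n$ is optimal. On an $n$-cycle, start with up vertices spaced about $\sqrt n$ apart. For one of them, consider the event that every vertex at distance $j\le2s$ has $h_t=1$ for $t\equiv j$. It has probability $(2\sigma)^{-4s-1}$ and forces a switch at distance $s$ at time $s$. If $s$ is a small multiple of $\log n$, one of these independent events occurs with high probability.

**Remark.** The proof also applies when $h_t=\tau$ for all $t$. Theorem 4.6 therefore holds for coordination games too, including the unweighted linear threshold model in which agents may deactivate.

## 5 Slow Convergence

Lemma 4.2 works because the thresholds $\tau(v)$ and $D(v)+1-\tau(v)$ belong to different frames, and these do not interact on a tree. A self-input or a short odd cycle couples them. We use this coupling to let an agent measure its own threshold at times of one parity and compensate for it at times of the other.

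### 5.1 Rings and gadgets

**The ring.** For every prime $p\equiv1\pmod4$, Lubotzky, Phillips and Sarnak [17] construct $(p+1)$-regular graphs on $q(q^2-1)/2$ vertices for infinitely many primes $q$. Their girth tends to infinity, and all eigenvalues but the largest have absolute value at most $2\sqrt p$.

Split such a graph into three parts $V_0,V_1,V_2$ of equal size $W$, and put $K=(p+1)/3$. For $\ell$ divisible by $6$, form a ring of layers indexed by $\mathbb Z_\ell$. Layer $i$ is a copy of $V_{i\bmod3}$, and consecutive layers are joined as in the original graph. We call these vertices *hubs*. A cycle in the ring projects to a closed non-backtracking walk, so the girth does not decrease.

Let $\eta>0$ and $K\ge12/\eta^3$. The ring has the following mixing property.

**(M)** For every subset $X$ of a layer, all but $\eta W$ hubs of an adjacent layer have $(|X|/W\pm\eta)K$ neighbors in $X$.

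Indeed, the eigenvalue bound gives $\sum_v(|N(v)\cap X|-K|X|/W)^2\le4p|X|\le12KW$.

**Gadgets.** A *gadget* is a finite graph with initial states and one or two *ports*, which are joined to a single hub. A *mixture* is a finite list of gadgets with proportions. Suppose that the hub is made to follow a fixed sequence $Y$ of states. The *response* of the mixture at time $t$ is the expected fraction of its ports that are up. By (1), it is a nondecreasing function of $Y_0,\dots,Y_{t-1}$.

Each hub receives $\Theta(K)$ private copies of gadgets, in the prescribed proportions up to rounding. A gadget has finitely many possible assignments of integer thresholds. Call a hub *typical* if the empirical distribution of these assignments among its copies is within $\eta$ of the true one. For a typical hub, the actual fraction of up ports is within $O(\eta)$ of the response, *simultaneously for all $Y$ and $t$*. For large $K$, a hub is typical with probability at least $1-\eta/2$.

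Take $\ell=6\lceil e^{c_0W}\rceil$, with $c_0=c_0(\eta)>0$ small. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability $1-o(1)$ every layer has two properties:

- At most $\eta W$ of its hubs are atypical.
- The empirical distribution function of $\theta$ on its hubs is within $\eta$ of the true one.

We assume these properties from now on, so the remaining arguments are deterministic. Since $n=\Theta(\ell W)$, we have $\ell=\Theta(n/\log n)$.

We use two kinds of mixtures, both constructed in the Appendix. The first supplies a prescribed signal. Call a sequence $(e_t)_{t\ge0}$ *realizable* if, for every $\eta>0$, some mixture of one-port trees has response $\frac12+e_t\pm\eta$ for all $t$ and $Y$.

> **Lemma 5.1 (Signals).** Let $\sigma\ge1$ and $t_1\ge2$. In either mode there is $c>0$ such that a sequence is realizable whenever $|e_0|\le\frac12$, $|e_t|\le c$ for $t\ge1$, and $e_t$ is constant for $t\ge t_1$.

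The second kind records when the hub first went up. Call the times of one parity *probe times*, and the others *working times*. Let $s_1<s_2<\cdots$ be the positive probe times. Let $Y^k$ be the sequence that is up exactly at $s_k,s_{k+1},\dots$.

> **Lemma 5.2 (Memory).** Let $\sigma\ge1$ and $N\ge1$. There is a mixture whose responses to $Y^1,\dots,Y^{N+1}$, at all large probe times, equal constants $\Phi_1>\dots>\Phi_{N+1}$. In the SE mode its gadgets are one-port paths. In the SN mode, for any given $g$, they can be chosen so that each creates just one cycle, of odd length at least $g$.

### 5.2 Cancelling the noise

> **Lemma 5.3.** Let $\sigma\ge1$, and fix either mode. One can choose $\eta$, $K$ and mixtures from Lemmas 5.1 and 5.2, independently of $W$, so that the ring with all hubs initially down has $T\ge\ell/2$ with probability $1-o(1)$.

*Proof.* **Parameters.** Put $\gamma=1/(4\sigma)\le1/4$ and $N=\lceil8\sigma\rceil$. The working times of layer $i$ are the times $t\equiv i\pmod2$. Give each layer the memory mixture for its parity. The constants $\Phi_k$ may depend on that parity.

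Subtract $\Phi_{N+1}$ from all memory responses. They then lie in $[-1,1]$, and $\Phi_{N+1}=0$. Write $\mu_t(v)$ for this shifted response to the trajectory of hub $v$. Let $\delta\in(0,1]$ be the least gap $\Phi_k-\Phi_{k+1}$ over both parities, and put $\varepsilon=\delta/4$. Choose $t_1>s_{N+1}$ so that, for both parities, the responses to $Y^1,\dots,Y^{N+1}$ have settled by time $t_1$.

Next choose a small $\beta>0$. Each hub receives $4\beta K$ memory ports and $(2-4\beta)K$ signal ports. We then choose $\eta$, the signal mixtures and $K$, in that order. Below, *almost all* hubs of a layer means all but $O(\eta)W$. The implied constants depend only on parameters chosen before $\eta$.

**Rescaling.** Put $u_t(v)=(\theta_t(v)-\frac12)/\beta$. This equals a number $u(v)$ at working times and $-u(v)$ at probe times. Define the *level* of a subset $X$ of a layer as $\sigma(|X|/W-\frac12)/\beta$. For $|x|\le20$, the set $\{u_t\le x\}$ has level $x\pm O(\eta)$.

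Let $q_t(i)$ be the level of the up hubs of layer $i$. By (M), almost all hubs take about a quarter of their inputs from each adjacent layer. So for almost all hubs of layer $i$, with error $O(\eta)$ in the comparison, rule (1) becomes
$$y_{t+1}(v)=1\iff u_{t+1}(v)\le x_t(i)+\mu_t(v),\tag{5}$$
where the *field* is
$$x_t(i)=f_t(i)+\gamma\big(q_t(i-1)+q_t(i+1)\big).$$
Here $f_t(i)$ is $(\frac12-\beta)e_t/\beta$ plus a constant in $[-\frac12,\frac12]$, and $e$ is the signal of layer $i$.

For small $\beta$, Lemma 5.1 allows any values $|f_t(i)|\le20$ for $t\ge1$ that are constant from $t_1$ on. At time $0$, the choice of $e_0$ gives any input fraction in $[\beta,\frac12-\beta]$. Thus $x_0(i)+\mu_0$ can be any number in $[-20,-1]$.

**Preparation.** Put $c_k=6+\Phi_k$ for $k\le N$, and $c_k=0$ for $k>N$. Let $\mu^0_t$ be the shifted response to a hub that is always down. For $t<t_1$, prescribe
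$$x_t(i)=\begin{cases}-2&\text{if }t+1\text{ is a working time},\\-c_k-\mu^0_t&\text{if }t+1=s_k.\end{cases}$$
Without errors, (5) now assigns an ideal trajectory up to time $t_1$ to each value of $u$.

For $u\ge1$, let $k(u)$ be the least $k$ with $u\ge c_k$. The ideal trajectory is then $Y^{k(u)}$. Indeed, the hub is down at working times and first goes up at $s_{k(u)}$. It is up at later probe times because $\mu_t\ge\mu_t^0$ and the $c_k$ are nonincreasing. Also, every ideal trajectory with $u_{t_1}\le-3$ is up at time $t_1$.

For $1\le t<t_1$, the ideal levels lie in $[-9,9]$. Choose $f_t(i)$ so that these levels produce the prescribed field, and choose $e_0$ to produce it at time $0$. These choices are within the allowed ranges.

An ideal trajectory is determined by comparing $u$ with at most $2^{t_1}$ numbers. Only $O(\eta)W$ hubs have $u$ within $O(\eta)$ of one of them. Induction on $t$ therefore shows that almost all hubs follow their ideal trajectories up to time $t_1$.

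For $t\ge t_1$, choose the constant value of $f_t(i)$ so that
$$x_t(i)-6=-\varepsilon+\gamma\big(q_t(i-1)-6\big)+\gamma\big(q_t(i+1)-6\big)+2\cdot\mathbf 1_{i=0}.\tag{6}$$
Only three signals are used: one for layer $0$ and one for each parity of the other layers.

**Step 1: the records persist.** For $t\ge t_1$, let $X_t(i)$ be the hubs of layer $i$ that are up at all of the times $t,t-2,\dots$ that are at least $t_1$. We claim that its level is at least $-4$. This holds at $t=t_1$.

Assume the claim at time $t$, and apply (M) to $X_t(i\pm1)$. Almost all hubs of layer $i$ see a field of at least $6-\varepsilon-20\gamma-O(\eta)\ge\frac12$ at all these times simultaneously. Those with $u_{t+1}\le-1$ are up one step after each of these times. Hence $X_{t+1}(i)$ contains almost all hubs with $u_{t+1}\le-3$, which proves the claim.

The sets $X_t(i)$ decrease along each parity, so they stabilize. Apply the same argument to their limits. Almost all hubs with $u\ge1$ are then up at *every* probe time after $t_1$, so their trajectories dominate $Y^{k(u)}$. Moreover, $q_t(i)\ge-1-O(\eta)$ for $t>t_1$. By (6), $x_t(i)>2$ at these times.

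**Step 2: every layer ends above level 6.** On the limit cycle, let $6+\xi_i$ be the field of layer $i$ at its probe times. Let $6+\zeta_i$ be its level at working times. By (6),
$$\xi_i=-\varepsilon+\gamma(\zeta_{i-1}+\zeta_{i+1})+2\cdot\mathbf 1_{i=0}.$$

By Step 1, almost all hubs with $u<1$ are up at working times. So are almost all hubs with $u\ge1$ and $u-\Phi_{k(u)}\le6+\xi_i$. These hubs cover the range $u\le6+\xi_i$ when $\xi_i\le\delta$. When $0\le\xi_i\le\delta$, they also cover the $N$ further intervals $[c_k,c_k+\xi_i)$, $k\le N$, which are disjoint. This is the cancellation: $N+1$ separate ranges of thresholds respond to the same increase in the field. We obtain
$$\zeta_i\ge\psi(\xi_i)-O(\eta),\qquad\psi(\xi)=\begin{cases}\xi&\xi\le0,\\(N+1)\min(\xi,\delta)&\xi\ge0.\end{cases}$$

If $\xi=\min_i\xi_i$ is negative, then $\xi\ge-\varepsilon+\xi/2-O(\eta)$. In either case, $\zeta_i\ge-3\varepsilon$ for all $i$. It follows that $\xi_0\ge1\ge\delta$. If $\xi_{i-1}\ge\delta$, then, since $\gamma N\ge2$,
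$$\xi_i\ge-\varepsilon+\gamma\big((N+1)\delta-3\varepsilon\big)-O(\eta)\ge\delta.$$
Thus $\xi_i\ge\delta$ and $\zeta_i\ge\delta$ for every $i$.

**Step 3: distant layers wait.** For a working time $t\ge t_1$ of layer $i$, let $Z_t(i)$ be its hubs that are up at some working time in $[t_1,t]$. We claim that $Z_t(i)$ has level at most $6$ whenever layer $i$ is at ring distance greater than $t-t_1$ from layer $0$. The preparation gives this at $t=t_1$.

For the step from $t$ to $t+1$, apply (M) to $Z_t(i\pm1)$. Almost all hubs of layer $i$ see a field of at most $6-\varepsilon+O(\eta)$ at all probe times in $[t_1,t]$. Consider such a hub that followed its ideal trajectory and has $u\ge6-\varepsilon/2$. By the choice of the $c_k$, it also has $u-\Phi_{k(u)}\ge6-\varepsilon/2$.

As long as this hub has been down at working times, its trajectory is at most $Y^{k(u)}$. Its memory response at probe times from $t_1$ on is then at most $\Phi_{k(u)}$. By (5), it is down at the next working time too. So $Z_{t+1}(i)$ has level at most $6-\varepsilon/2+O(\eta)\le6$, which proves the claim.

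Layer $\ell/2$ therefore has level at most $6$ at a working time $t\ge t_1+\ell/2-2\ge\ell/2$. By Step 2, the system is not yet on its limit cycle. ∎

### 5.3 The lower bounds

Call a pair $(\Delta,g)$ *slow* for a mode and noise level if the following holds. There are arbitrarily large graphs of maximum degree at most $\Delta$ and girth at least $g$, with fixed initial configurations, on which $T=\Omega(n/\log n)$ with probability $1-o(1)$.

> **Theorem 5.4.** For the synchronous dynamics:
>
> (i) In the SE mode, for every $\sigma>0$ there is $\Delta$ such that $(\Delta,g)$ is slow for every $g$.
>
> (ii) In the SN mode, the same holds for every $0<\sigma<1$.
>
> (iii) In the SN mode, for every $\sigma\ge1$ and every $g$, there is $\Delta$ such that $(\Delta,g)$ is slow.

*Proof.* For $\sigma\ge1$, use Lemma 5.3 and let $W\to\infty$. The degrees stay bounded, and the girth of the ring tends to infinity. In the SE mode, the gadgets create no cycles and do not depend on $g$. In the SN mode, choose the memory gadgets for the given $g$. The case $\sigma<1$ needs no memory, and is proved for both modes in the Appendix. ∎

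Take $\Delta$ from Theorem 5.4(i), and then $g$ from Theorem 4.6(i). This separates the two modes.

> **Corollary 5.5.** For every $\sigma\ge1$, there is a family of bounded-degree graphs with fixed initial configurations on which, with high probability, the synchronous SN dynamics converges in $O(\log n)$ steps and the synchronous SE dynamics needs $\Omega(n/\log n)$ steps.

## 6 Conclusions and Future Work

On bounded-degree networks of large girth, the noise of Definition 3.1 guarantees logarithmic synchronous convergence for every degree bound exactly when the mode is SN and $\sigma\ge1$. In all other cases, the linear bound of [1] is tight up to a logarithmic factor once the degree bound is large.

Three questions remain. First, the constants in Theorem 4.6 are very large, and their true dependence on the degree is unknown. Second, our lower bounds use constructed networks and initial profiles, so they do not determine the SE convergence time on random graphs. Third, our slow SN networks for $\sigma\ge1$ rely on odd cycles. It is open whether logarithmic convergence holds in that case on all bipartite graphs of bounded degree.

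# Appendix

## Additional Material for Section 3

**Proof of Lemma 3.4.** From time $t_0-1$ on, the inputs from outside $S$ depend only on the parity of time. Absorb them into $h_t(v)$, and truncate these thresholds to $[0,D(v)+1]$. Define
$$E_t=\sum_{v\in S}\Big[(h_t(v)-\tfrac12)y_t(v)+(h_{t-1}(v)-\tfrac12)y_{t-1}(v)-y_t(v)\!\!\sum_{u\in I(v)\cap S}\!\!y_{t-1}(u)\Big].$$
The input relation is symmetric, so for $t>t_0$,
$$E_t-E_{t-1}=\sum_{v\in S}\big(y_t(v)-y_{t-2}(v)\big)\Big(h_t(v)-\tfrac12-\sum_{u\in I(v)\cap S}y_{t-1}(u)\Big).$$
Each switch contributes at most $-\frac12$, and $|E_t|=O(\sum_{v\in S}(d(v)+1))$. Once a step $t>t_0$ has no switch in $S$, no later step has one. ∎

## Additional Material for Section 4

**Proof of Theorem 4.6(ii).** With high probability, every connected set of $s$ vertices has total degree $O(s+\log n)$. This is trivial for regular graphs. In $G(n,c/n)$, the expected number of $s$-vertex subtrees is at most $n(e\Lambda)^s$, where $\Lambda=\max(1,c)$. Given one, the number of other edges meeting it is dominated by $\operatorname{Bin}(sn,c/n)$. This exceeds $x$ with probability at most $e^{2cs-x}$. Take $x$ to be a large multiple of $s+\log n$ and sum over $s$.

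By Lemma 4.5, with high probability no witness of order $\lceil2\ln n\rceil$ occurs. Apply Lemma 4.4, and then apply the degree bound $R+k+1$ times. Every connected set of late tame vertices then has size $O(\log n)$.

A vertex that is not tame lies within distance $R$ of a cycle of length at most $2R+1$. In both models, the standard first-moment count shows that the expected number of vertices within distance $R+1$ of such cycles is bounded. With probability at least $1-\varepsilon/2$, this number is at most a constant $Q\ge1$.

Each component of late vertices then consists of at most $Q$ non-tame vertices and at most $Q$ connected tame sets. Its size and total degree are $O(\log n)$. Lemma 3.4 completes the proof. ∎

## Additional Material for Section 5

**Proof of Lemma 5.1.** Put $\kappa=1/\sigma$. Realizable sequences form a convex set. This set is symmetric about $0$, since we can complement all states and replace $\theta$ by $1-\theta$. We use two constructions.

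*Stars.* Take a star with many leaves, all vertices initially up, with its center as the port. The following statements hold with errors that vanish as the star grows, uniformly in $t$ and $Y$.

At time $1$, the center is up with probability $(1+\kappa)/2$. A fraction $1-\kappa$ of the leaves have $\theta\notin[0,1]$, and half of these are up at each time $t\ge1$. So the center's input fraction at these times lies in $[\frac{1-\kappa}2,\frac{1+\kappa}2]$. It equals the upper endpoint as long as the center has stayed up.

With probability $\kappa^2$, the center has $|\theta-\frac12|<\kappa/2$, and then it stays up forever. Otherwise, it is up at a time $t\ge2$ exactly when $\theta_t<\frac12$. Hence the sequence
$$e^*=(\tfrac12,\ \tfrac\kappa2,\ \tfrac{\kappa^2}2,\ \tfrac{\kappa^2}2,\ \dots)$$
is realizable.

*Delays.* Let $e$ be realizable. Attach many copies of a mixture for $e$ to a new port. With probability close to one, its input fraction is close to $\frac12+e_t$ at all times, whatever it and the hub do. It is therefore up at time $t+1$ with probability close to $\frac12+\kappa e_t$. We can mix its two initial states freely. Thus $(a,\kappa e_0,\kappa e_1,\dots)$ is realizable for every $|a|\le\frac12$.

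Delays of the zero sequence give a nonzero multiple of every unit sequence. The unit sequences at times below $t_1$, together with $e^*$, span the space of sequences that are constant from $t_1$ on. So the realizable set contains a neighborhood of $0$ in this finite-dimensional space. One more delay makes $e_0$ arbitrary. ∎

**Proof of Lemma 5.2.** By the proof of Lemma 3.4, a gadget driven by $Y^k$ is eventually 2-periodic. By monotonicity, its port states under $Y^k$ dominate those under $Y^{k+1}$, for every threshold assignment.

It therefore suffices to find, for each $k\le N$, one gadget and one assignment for which some port distinguishes $Y^k$ from $Y^{k+1}$ at all large probe times. We then mix these $N$ gadgets equally. Since $\sigma\ge1$, every assignment with values in $\{1,\dots,D(v)\}$ has positive probability.

*SE mode.* Put $s=s_k$. Take a path $a_0,\dots,a_{s+1}$ with port $a_0$. All its vertices start up except $a_{s+1}$. Give $a_0$ threshold $2$ at all times. For $1\le i\le s$, give $a_i$ threshold $3$ at times $t\equiv s+1-i$, and hence threshold $1$ at the other times.

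By induction, $a_i$ is up before time $s+1-i$, and for $i\ge1$ it is down at that time. In particular, at time $s$ the vertex $a_0$ is up and $a_1$ is down.

Under $Y^k$, the vertex $a_0$ stays up forever. Besides itself, it has the hub as an up input at probe times from $s$ on. At later working times it has $a_1$, whose threshold is then $1$.

Under $Y^{k+1}$, the hub is down at time $s$, so $a_0$ is down at the working time $s+1$. Whenever $a_0$ is down at a working time $t$, both $a_0$ and $a_1$ are down at time $t+1$. Then $a_0$ is down at time $t+2$. So it stays down forever.

*SN mode.* Put $s=s_{k+1}$, and let $j\ge g$ be odd. Take a path $a_0,b_1,\dots,b_j$, initially down, with ports $a_0$ and $b_j$. Attach to $a_0$ a path $a_1,\dots,a_{s+1}$, initially up except for $a_{s+1}$. The only cycle created has length $j+2$.

Consider $a_i$ and $b_i$ only at times $t\equiv s+1+i$. These states form a closed subsystem, in which $a_0$ reads the hub at probe times and $b_j$ reads it at working times. In this subsystem, give threshold $2$ to $a_0,a_2,a_3,\dots,a_s$, and threshold $1$ to all other vertices.

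The down state travels inward from $a_{s+1}$. Thus $a_1$ is up at probe times before $s$, and $a_2$ is down at time $s-1$. From then on, $a_1$ and $a_2$ are down as long as $a_0$ is.

Under $Y^k$, both the hub and $a_1$ are up at time $s_k$, so $a_0$ goes up. Afterwards, $b_1$ and the hub keep it up. Hence $b_j$ is up at all large probe times.

Under $Y^{k+1}$, the hub and $a_1$ are never up at the same probe time. So $a_0$ and all the $b_i$ stay down in this subsystem. ∎

**Proof of Theorem 5.4 for $\sigma<1$.** The argument applies to both modes. A large star that starts up stays up forever, whatever its hub does, because $\theta_t\le(1+\sigma)/2<1$. We use only these stars as gadgets.

Put $\lambda=(1+\sigma)/(2\sigma)>1$. Choose an integer $H$ with $\lambda\cos\frac\pi{H+1}\ge1$, and put $\phi_i=\sin\frac{\pi i}{H+1}$. Choose $0<\varepsilon<(1-\sigma)/2$ with $2H\varepsilon/\sigma<\phi_1/4$, and then choose $\eta$ small.

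Attach stars so that, for a hub with $2K$ ring neighbors, they supply a fraction $a=(1-\sigma)/2-\varepsilon$ of its inputs. In layer $0$, use instead a fixed fraction between $(1+\sigma)/2$ and $1$. All hubs start down.

Let $\alpha_t(i)$ be the fraction of up hubs in layer $i$. By (M), for $i\ne0$,
$$\alpha_{t+1}(i)=\left[\frac{1-a}\sigma\cdot\frac{\alpha_t(i-1)+\alpha_t(i+1)}2-\frac\varepsilon\sigma\right]_0^1\pm O(\eta),$$
where the brackets denote truncation to $[0,1]$. By induction, $\alpha_t(i)\le\varepsilon/2$ whenever layer $i$ is at distance greater than $t$ from layer $0$.

On the limit cycle, let $\alpha(i)$ be the value at times $t\equiv i$. We have $\alpha(0)\ge\frac12$. Since $(1-a)/\sigma\ge\lambda$, every layer with $\alpha(i)<\frac12$ satisfies
$$\alpha(i)\ge\lambda\,\frac{\alpha(i-1)+\alpha(i+1)}2-\frac{2\varepsilon}\sigma.$$

Suppose that $\alpha(j)\ge\frac12$ and that the next $H$ layers all have $\alpha<\frac12$. Multiply their inequalities by $\phi_1,\dots,\phi_H$ and add. With $S=\sum_{i=1}^H\phi_i\,\alpha(j+i)$, we obtain
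$$S\ge\lambda\cos\Big(\frac\pi{H+1}\Big)S+\frac{\phi_1}4-\frac{2H\varepsilon}\sigma>S,$$
a contradiction.

So any $H$ consecutive layers include one with $\alpha\ge\frac12$. Applying this near layer $\ell/2$ gives $T\ge\ell/2-H-2=\Omega(n/\log n)$. The degrees depend only on $\sigma$, and the girth tends to infinity with $W$. ∎
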